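# Ideal Spectral Adaptation in Non-stationary Online Learning by Hankel Matrices with Applications to Online Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for dynamic regret usually require the learner to fix in advance how the environment may change, through a path length, a wavelet basis or a kernel. We instead measure a comparator sequence by the singular values $\sigma_i$ of its Hankel matrices. We give one deterministic algorithm whose dynamic regret on $\lambda$-strongly convex Lipschitz losses is, up to logarithmic factors, the static rate plus $\sum_i\min\{\sigma_i,1/\lambda\}$. The bound is dimension-free and holds for every comparator, every interval and unknown $\lambda\ge0$. It matches, up to logarithmic factors and the static rate, every learner that is told the comparator's power spectrum beforehand; we prove the corresponding lower bound for each spectrum. It also yields the regret bounds of all stationary kernels and the path-length rates of all difference operators simultaneously. The amortized cost in dimension $d$ is $d^3\,\mathrm{polylog}(T)$ per round. We apply the result to online label shift.

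## 1. Introduction

In online convex optimization, a learner picks $\theta_t$ from a convex set $\Theta\subseteq\mathbb R^d$ in each round $t\in[T]$, and then pays a convex loss $f_t(\theta_t)$. In a changing environment, its performance on an interval $I\subseteq[T]$ is measured by the *dynamic regret*

$$\mathrm{Reg}_I(u)=\sum_{t\in I}f_t(\theta_t)-\sum_{t\in I}f_t(u_t)\tag{1}$$

against a sequence $u\in\Theta^T$. We write $\mathrm{Reg}_T$ when $I=[T]$.

Every nontrivial bound depends on some measure of how $u$ changes. Path length is the standard choice. Qian et al. (2024) use higher-order path lengths to capture more complex changes. Their learner is told the order, selects wavelets accordingly, and observes a noisy copy of each comparator. However, even a simple oscillation can have large path length of every order. Must an efficient learner know beforehand which pattern of change to look for?

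We show that knowing the comparator's *entire power spectrum* is worth only logarithmic factors. Let $\alpha_j$ be the amplitudes of the discrete Fourier transform of $u$. A learner that knows them must still pay $\widetilde\Omega(\sum_j\min\{\alpha_j,1/\lambda\})$. Our learner attains this value, plus the static rate, without knowing them. This is an online, adversarial counterpart of the ideal adaptation of Donoho & Johnstone (1994). It follows from a stronger bound in terms of Hankel singular values, which refers to no basis.

The proof has three ingredients. First, curvature pays for the distance between the decisions and the comparator, so the learner's own past decisions can replace observations of the comparator. Second, a sequence with few large Hankel singular values is nearly annihilated by a causal filter of small norm. This filter plays the role of the vanishing moments of a wavelet. Third, all updates are products of polynomial matrices, which a binary tree evaluates online in nearly linear total time.

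**Related Work.** Optimal path-length rates are due to Zhang et al. (2018) for convex losses and Baby & Wang (2021) for curved losses. Baby & Wang (2020; 2023) and Wang et al. (2026) study higher orders.

The closest online result is the sparse coding framework of Zhang et al. (2023). With a Fourier dictionary it gives $\widetilde O(\sum_j\alpha_j)$, which is our Fourier bound for $\lambda=0$, in $\Theta(dT)$ time per round. It does not exploit curvature, so its bound is of order $\sqrt T$ even for one sinusoid. The closest offline result is that of Ostrovskii (2024), who estimates solutions of unknown linear recurrences in Gaussian noise. Appendix A gives further comparisons and credits.

**Organization.** Section 2 defines the measure. Section 3 gives the algorithm and its guarantees, and Section 4 the applications. Section 5 concludes. Appendix B contains background, and Appendix C the proofs.

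## 2. Performance Measure

Throughout, $T\ge4$ is known and $L=\lceil\log_2T\rceil$. Vector norms are Euclidean. The notation $\widetilde O$ hides only absolute constants and powers of $L$.

**Assumption 1.** *The set $\Theta$ is closed, convex and contained in the unit ball. After playing $\theta_t$, the learner observes $g_t$ with $\|g_t\|\le1$ and*

$$f_t(\theta_t)-f_t(v)\le\langle g_t,\theta_t-v\rangle-\tfrac\lambda2\|\theta_t-v\|^2\quad\text{for all }v\in\Theta .$$

*The parameter $\lambda\in[0,1]$ is unknown.*

The losses may be nonsmooth and adaptively chosen. General convex losses correspond to $\lambda=0$.

**Non-stationarity Measure.** Let $H_{b,n}(u)\in\mathbb R^{nd\times n}$ be the block Hankel matrix whose $(i,j)$ block is the column vector $u_{b+i+j}/\sqrt n$, for $0\le i,j<n$. For a matrix $M$ with singular values $\sigma_i(M)$, put $S_\tau(M)=\sum_i\min\{\sigma_i(M),\tau\}$. The *Hankel complexity* of $u$ on $I$ is

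$$\mathcal H_\tau(u;I)=\max\big\{S_\tau(H_{b,n}(u)):\ [b,b+2n-2]\subseteq I\big\}.\tag{2}$$

To allow the pattern itself to change, we also define

$$N_\tau(u)=\min_{\mathcal P}\sum_{I\in\mathcal P}\big(\tau+\mathcal H_\tau(u;I)\big),$$

where $\mathcal P$ ranges over partitions of $[T]$ into intervals.

**Remark 1** (examples). Suppose $u_t=\sum_jc_je^{\mathrm i\omega_jt}$ on $I$, with arbitrary real frequencies and $\sum_j\|c_j\|<\infty$. Each term contributes a rank-one matrix with singular value $\sqrt n\|c_j\|$. Since $S_\tau$ is subadditive (Lemma 1),

$$\mathcal H_\tau(u;I)\le\sum_j\min\big\{\sqrt{|I|}\,\|c_j\|,\tau\big\}.\tag{3}$$

If $u$ obeys a linear recurrence of order $s$, its Hankel matrices have rank at most $s$. Then $\mathcal H_\tau(u;I)\le\min\{s\tau,\sqrt{s|I|}\}$. For instance, $u_t=\cos2t$ has complexity at most $2\tau$, while its path-length bounds of every order are vacuous.

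**Remark 2** (naïve solution). Offline, one could threshold the Fourier coefficients. Online, the Fourier basis restricted to the past is far from orthogonal, so the task becomes sparse regression with highly correlated features. Aggregating over all sets of $s$ frequencies needs $\binom Ts$ experts.

## 3. Hankel-based Framework

We describe the prediction module, then its streaming implementation, and then the guarantees. The symbol $\oint$ denotes the average over $|z|=1$.

### 3.1. Prediction Module Based on Past Decisions

A *dyadic block* is a set $\mathcal B=\{b,\dots,b+n-1\}$, where $n$ is a power of two dividing $b$. There is one base learner for every triple $(\mathcal B,\tau,\kappa)$ such that $\mathcal B\subseteq[T]$, $b>n$, and $\tau\in[4,n]$ and $\kappa\in[1,n]$ are powers of two. There are at most $T^3$ base learners, and at most $L^3$ are active in any round.

To describe one of them, shift time so that $\mathcal B=\{0,\dots,n-1\}$. It adds two predictions, both driven by feedback vectors $h_t$ defined below.

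*Autoregression.* The features are the past decisions of the overall algorithm, $X_t=[\theta_{t-1},\dots,\theta_{t-n}]\in\mathbb R^{d\times n}$. With $\rho=n\tau^2$ and targets $y_t=\theta_t-\tau h_t$, set

$$A_t=\rho I+\sum_{s=0}^tX_s^\top X_s,\qquad b_t=\sum_{s=0}^tX_s^\top y_s,\qquad m_t=X_tA_t^{-1}b_{t-1}.\tag{4}$$

*Fourier correction.* For each coordinate $i$, let $F=F_{t,i}(z)=\sum_{0\le s<t}h_{s,i}z^s$ and set

$$w_{t,i}=-\frac\kappa n\Big(\oint|F|^{2L}\Big)^{1/L-1}\oint|F|^{2L-2}F\,z^{-t},\tag{5}$$

with $w_{t,i}=0$ if $F=0$. This number is real because $F$ has real coefficients.

*Output and feedback.* The base learner outputs the projection $x_t=\Pi_\Theta[m_t+w_t]$. Let $\nu_t$ be the unit vector along $m_t+w_t-x_t$, or zero if that vector vanishes. Once $\theta_t$ and $g_t$ are known, set

$$h'_t=g_t+\tfrac2\tau(x_t-\theta_t),\qquad h_t=h'_t-\min\{\langle h'_t,\nu_t\rangle,0\}\,\nu_t.\tag{6}$$

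Thus $\|h_t\|\le\|h_t'\|\le2$ and $\|y_t\|\le3\tau$.

**Algorithm 1.** Give each base learner $j$ the weight $p_j=1$. In round $t$:

1. Obtain $x^j_t$ from every base learner whose block contains $t$.
2. Play the average $\theta_t$ of these points with weights proportional to $p_j/\tau_j$. If there are none, play any point of $\Theta$.
3. Observe $g_t$. For each active $j$, multiply $p_j$ by $1+\langle g_t,\theta_t-x_t^j\rangle/\tau_j$ and compute its feedback (6).

### 3.2. Streaming Operator

Direct evaluation of (4) and (5) takes time polynomial in $n$ per round. Appendix C.3 reduces both to the following task. A matrix of Laurent polynomials evolves as

$$W_{t+1}(z)=P_t(z)W_t(z)Q_t(z),\tag{7}$$

where $P_t$ and $Q_t$ have exponents in $[-k,k]$. The constant term of $W_t$ must be reported before $P_t$ and $Q_t$ are revealed.

Only coefficients with exponents in $[-2km,2km]$ can affect the next $m$ reports. The other updates can therefore be postponed along a binary tree.

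**Algorithm 2.** The procedure $\mathrm{Run}(W,m)$ processes $m$ steps, where $m$ is a power of two.

1. Truncate a local copy of $W$ to exponents in $[-2km,2km]$.
2. If $m=1$, report its constant term, receive $(P,Q)$, and return $(P,Q)$.
3. Otherwise, set $(P,Q)=\mathrm{Run}(W,m/2)$ and then $(P',Q')=\mathrm{Run}(PWQ,m/2)$. Return $(P'P,QQ')$.

### 3.3. Theoretical Analysis

The central result is a deterministic inequality for the linearized regret.

**Theorem 1** (Hankel Oracle Inequality). *There is an absolute constant $C$ such that, for all vectors $g_t$ with $\|g_t\|\le1$, all intervals $I$, all $u\in\Theta^T$ and all $\tau\ge1$, Algorithm 1 satisfies*

$$\sum_{t\in I}\langle g_t,\theta_t-u_t\rangle\le\frac1{2\tau}\sum_{t\in I}\|\theta_t-u_t\|^2+CL^3\big(\tau+\mathcal H_\tau(u;I)\big).$$

**Theorem 2** (Overall Dynamic Regret). *Under Assumption 1, for every $I$ and $u$,*

$$\mathrm{Reg}_I(u)\le O(L^3)\big(\tau+\mathcal H_\tau(u;I)\big),\qquad\tau=\min\{1/\lambda,\sqrt{|I|}\}.$$

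*Moreover, $\mathrm{Reg}_T(u)\le2T/\tau+CL^3N_\tau(u)$ for every $\tau\ge1$. If $\lambda>0$, then $\mathrm{Reg}_T(u)\le CL^3N_{1/\lambda}(u)$.*

**Theorem 3** (Efficiency). *Per round, Algorithm 1 uses one gradient, $O(L^3)$ projections and $O(d^3L^5+dL^9)$ amortized operations. It stores $\widetilde O(d^2T)$ numbers. Arithmetic is exact, and taking a root counts as one operation.*

To state optimality, define the amplitudes $\alpha_j(u)=\|T^{-1/2}\sum_tu_te^{-2\pi\mathrm ijt/T}\|$ for $j\in\mathbb Z_T$.

**Theorem 4** (Ideal Spectral Adaptation). *Let $\tau=\min\{1/\lambda,\sqrt T\}$ and $\mathcal I(u)=\sum_j\min\{\alpha_j(u),\tau\}$.*

*(i) Under Assumption 1, Algorithm 1 has $\mathrm{Reg}_T(u)\le O(L^3)(\tau+\mathcal I(u))$ for every $u$.*

*(ii) Let $\Theta$ be the unit ball, let $\lambda\le1/2$, and fix any $u\in\Theta^T$. There are random losses satisfying Assumption 1 on which every learner, even one that knows $u$ and $\lambda$, has*

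$$\mathbb E\sup\big\{\mathrm{Reg}_T(v):\ v\in\Theta^T,\ \alpha_j(v)\le\alpha_j(u)\ \forall j\big\}\ge\frac{\mathcal I(u)}{32\sqrt{\ln T}}.$$

**Remark 3** (simultaneous minimax optimality). Call a class of comparators in the unit ball *spectral* if, together with $u$, it contains every $v\in\Theta^T$ whose amplitudes are no larger. Examples are periodic Sobolev balls of any order and signals confined to any set of frequencies. For $\lambda\le1/2$, Algorithm 1 is minimax optimal on every spectral class at once, up to a factor $O(L^{3.5})$ and the static term $\tau$.

**Remark 4** (memory). Nearly linear memory is necessary for Theorem 2. Suppose a learner keeps $M$ bits between rounds, with $s=8M\le T$. Repeat $s$ independent random signs $\xi_t$ periodically, and let $f_t(\theta)=-\xi_t\theta$ on $[-1,1]$.

From each fixed memory state, the learner's gain over one period is a martingale with increments bounded by one. The expected maximum over the $2^M$ states is at most $\sqrt{2sM\ln2}\le s/2$. Hence the expected regret against $u_t=\xi_t$ is at least $T/4$. Theorem 2 promises $O(L^3\sqrt{sT})$, which forces $M=\Omega(T/L^6)$.

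## 4. Applications

### 4.1. Kernels and Higher-order Path Lengths

For a positive semidefinite Toeplitz matrix $\mathbf K\in\mathbb R^{T\times T}$, define

$$\|u\|_{\mathbf K}=\inf\{\|Y\|_F:[u_1,\dots,u_T]^\top=\mathbf K^{1/2}Y\}.$$

For a monic real polynomial $q(z)=\sum_lq_lz^l$ of degree $k+1\in[T]$, define

$$P_T^q=T^k\sum_{t=1}^{T-k-1}\Big\|\sum_lq_lu_{t+l}\Big\|.$$

The choice $q=(z-1)^{k+1}$ gives the $k$-th order path length. Other choices describe trends combined with arbitrary seasonal components.

**Theorem 5.** *Under Assumption 1, Algorithm 1 satisfies the following bounds for all $u$, $\mathbf K$, $k$ and $q$ simultaneously.*

*(i) With $\tau=\min\{1/\lambda,\sqrt T\}$,*

$$\mathrm{Reg}_T(u)\le\widetilde O\Big(\tau\big(1+\|u\|_{\mathbf K}^2+\ln\det(I+\mathbf K/\tau^2)\big)\Big).$$

*(ii) $\mathrm{Reg}_T(u)\le\widetilde O\big(\sqrt{(k+1)T}+\sqrt T\,(P_T^q)^{\frac1{2k+2}}\big)$. If $\lambda>0$, then also*

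$$\mathrm{Reg}_T(u)\le\widetilde O\Big(\lambda^{-1}\big(k+1+T^{\frac1{2k+3}}(\lambda P_T^q)^{\frac2{2k+3}}\big)\Big).$$

Part (i) has the form of the regret bound for Gaussian process prediction with a known kernel (Kakade et al., 2005). Here the kernel may be selected in hindsight from a $T$-parameter family. For $q=(z-1)^{k+1}$, the exponents in part (ii) are the known ones. The new statement is that they hold for every $q$, without knowing $q$ or its degree.

### 4.2. Adapting to Online Label Shift

In the observation model of Qian et al. (2024), a fixed sequence $\mathring u\in\Theta^T$ is hidden. After round $t$, the learner sees $\widetilde u_t$, whose mean conditional on the past is $\mathring u_t$. We assume $\|\widetilde u_t\|\le\beta$ for a known $\beta\ge1$.

Online label shift with $K$ classes is an instance of this model. The hidden sequence consists of the class priors $\mu_t$, and $\Theta$ is the simplex. A classifier $\phi$ has risk $R_t(\phi)=\langle\mu_t,r(\phi)\rangle$, where the class-wise risks $r(\phi)\in[0,1]^K$ are known from offline data. The estimator of Lipton et al. (2018) supplies $\widetilde u_t$ from unlabeled data, with $\beta=\max\{1,1/\sigma_{\min}(C_0)\}$ for the confusion matrix $C_0$.

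**Theorem 6.** *Let the losses be convex with subgradients of norm at most one. Run Algorithm 1 with $g_t=\frac12\nabla f_t(\theta_t)+\frac1{4\beta}(\theta_t-\widetilde u_t)$. Then*

$$\mathbb E\Big[\mathrm{Reg}_T(\mathring u)+\frac1{4\beta}\sum_t\|\theta_t-\mathring u_t\|^2\Big]\le\widetilde O(N_\beta(\mathring u)).$$

*For label shift, take $f_t=0$ and $\phi_t\in\arg\min_\phi\langle\theta_t,r(\phi)\rangle$. Then*

$$\mathbb E\sum_t\Big(R_t(\phi_t)-\min_\phi R_t(\phi)\Big)\le\widetilde O\Big(\beta\sqrt{KT\,N_1(\mu)}\Big).$$

By (12) below, this recovers the rate $\sqrt T+T^{\frac{k+2}{2k+3}}P^{\frac1{2k+3}}$ of Qian et al., with $P$ the $k$-th order path length, for every fixed $k$ at once.

It can also be polynomially better. Their *Sine Shift* mixes two priors with weight $|\sin(\pi t/\ell)|$, where $\ell\asymp\sqrt T$. The $k$-th order path length is $\Theta(\sqrt T)$ for $k=0$ and $\Omega(T^k)$ for $k\ge1$, so their bound is at least of order $T^{4/5}$. The Fourier coefficients of $|\sin|$ are $O(j^{-2})$, so (3) gives $N_1(\mu)=O(T^{1/4})$. Theorem 6 therefore gives $\widetilde O(T^{5/8})$ for fixed $K$ and $\beta$.

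## 5. Conclusion

Hankel singular values control dynamic regret for every comparator, and the resulting bound is attainable in polylogarithmic amortized time in fixed dimension. Up to logarithmic factors and the static rate, advance knowledge of the comparator's spectrum does not help.

Several limitations remain. The fast rates need strong convexity or the observation model, so general exp-concave losses are not covered. We have not optimized the logarithms or the factor $d^3$, analyzed finite precision, or run experiments.

## References

- Ammar, G. S. and Gragg, W. B. Superfast solution of real positive definite Toeplitz systems. *SIAM J. Matrix Anal. Appl.*, 1988.
- Azoury, K. S. and Warmuth, M. K. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- Baby, D. and Wang, Y.-X. Adaptive online estimation of piecewise polynomial trends. *NeurIPS*, 2020.
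- Baby, D. and Wang, Y.-X. Optimal dynamic regret in exp-concave online learning. *COLT*, 2021.
- Baby, D. and Wang, Y.-X. Second order path variationals in non-stationary online learning. *AISTATS*, 2023.
- Cutkosky, A. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
- Cutkosky, A. and Orabona, F. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- Daniely, A., Gonen, A., and Shalev-Shwartz, S. Strongly adaptive online learning. *ICML*, 2015.
- Donoho, D. L. and Johnstone, I. M. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.
- Gentile, C. The robustness of the p-norm algorithms. *Machine Learning*, 2003.
- Gerchinovitz, S. Sparsity regret bounds for individual sequences in online linear regression. *JMLR*, 2013.
- Hall, E. C. and Willett, R. M. Dynamical models and tracking regret in online convex programming. *ICML*, 2013.
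- Hazan, E., Lee, H., Singh, K., Zhang, C., and Zhang, Y. Spectral filtering for general linear dynamical systems. *NeurIPS*, 2018.
- Jacobsen, A., Rudi, A., Orabona, F., and Cesa-Bianchi, N. Dynamic regret reduces to kernelized static regret. Preprint, 2025.
- Juditsky, A. and Nemirovski, A. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Appl. Comput. Harmon. Anal.*, 2009.
- Kailath, T. and Sayed, A. H. Displacement structure: Theory and applications. *SIAM Review*, 1995.
- Kakade, S. M., Seeger, M. W., and Foster, D. P. Worst-case bounds for Gaussian process models. *NIPS*, 2005.
- Lipton, Z. C., Wang, Y.-X., and Smola, A. J. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.
- Marsden, A. and Hazan, E. The power of second order methods for sequence preconditioning. arXiv:2605.08390, 2026.
- Ostrovskii, D. M. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024 (revised 2026).
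- Qian, Y.-Y., Zhao, P., Zhang, Y.-J., Sugiyama, M., and Zhou, Z.-H. Efficient non-stationary online learning by wavelets with applications to online distribution shift adaptation. *ICML*, 2024.
- van der Hoeven, J. Relax, but don't be too lazy. *J. Symbolic Comput.*, 2002.
- van Erven, T. and Koolen, W. M. MetaGrad: Multiple learning rates in online learning. *NIPS*, 2016.
- Vovk, V. Competitive on-line statistics. *Int. Stat. Rev.*, 2001.
- Wang, Y.-H., Zhao, P., and Zhou, Z.-H. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
- Zhang, L., Lu, S., and Zhou, Z.-H. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
- Zhang, Z., Cutkosky, A., and Paschalidis, I. C. Unconstrained dynamic regret via sparse coding. *NeurIPS*, 2023.

## A. Related Work

**Structured comparators.** Hall & Willett (2013) compete with a supplied family of dynamical models, and Jacobsen et al. (2025) use a supplied kernel. For scalar squared loss, Gerchinovitz (2013) obtains fast sparsity bounds by exponential weights, for which we know no polynomial-time implementation. Hazan et al. (2018) and Marsden & Hazan (2026) use autoregression to predict the observed outputs of linear systems. Under Assumption 1, the comparator is never observed.

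**Reproducing filters.** Adaptation through filters of small norm goes back to Juditsky & Nemirovski (2009). Ostrovskii (2024) constructs two-sided filters by averaging the rows of a projection matrix. He also shows that exact causal filters of length $n$ for order-$s$ recurrences can require squared norm of order $s^2/n$. Lemma 4 adapts the averaging idea to a Cholesky factor. It obtains squared norm $\widetilde O(s/n)$ by using boundedness and allowing a residual, and it applies to arbitrary sequences.

**Algorithmic components.** Update (4) is the forecaster of Vovk (2001) and Azoury & Warmuth (2001). Update (5) is a $p$-norm algorithm (Gentile, 2003). The aggregation follows Daniely et al. (2015) and van Erven & Koolen (2016), and the projection correction in (6) is from Cutkosky (2020).

Cutkosky & Orabona (2018) exploit strong convexity against a *fixed* comparator by recentering at an average of past decisions. We replace that average by a learned filter. The streaming operator builds on the generalized Schur algorithm (Kailath & Sayed, 1995) and on divide-and-conquer polynomial arithmetic (Ammar & Gragg, 1988; van der Hoeven, 2002).

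## B. Background

We write $\|\cdot\|_*$ for the nuclear norm. For a finitely supported sequence $v$ on $\mathbb Z$, put

$$v(z)=\sum_tv_tz^t,\qquad\|v\|_2^2=\sum_t\|v_t\|^2,\qquad\|v\|_\circ=\oint\|v(z)\|.$$

For a scalar sequence $a$, Cauchy–Schwarz and Parseval's identity give

$$\|a*v\|_\circ\le\|a\|_2\|v\|_2.\tag{8}$$

**Lemma 1.** *For real or complex matrices, $S_\tau(M)=\min_R\{\tau\operatorname{rank}R+\|M-R\|_*\}$. Consequently $S_\tau$ is subadditive. Also, $S_{c\tau}\le cS_\tau$ for $c\ge1$.*

*Proof.* By the Eckart–Young–Mirsky theorem, the nuclear distance from $M$ to the matrices of rank at most $r$ is $\sum_{i>r}\sigma_i(M)$. Minimize over $r$. The other claims follow from the formula. ∎

The next two lemmas are the standard guarantees for (4) and (5), in the form we need.

**Lemma 2.** *For every $\varphi\in\mathbb R^n$,*

$$2\tau\sum_{t\in\mathcal B}\langle h_t,m_t-X_t\varphi\rangle\le\sum_{t\in\mathcal B}\|X_t\varphi-\theta_t\|^2+\rho\|\varphi\|^2+9\tau^2\ln\det(A_{n-1}/\rho).$$

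*Proof.* The inequality $D^{-1}-I\succeq I-D$, applied to $D=A_t^{-1/2}A_{t-1}A_t^{-1/2}$, gives $A_{t-1}^{-1}-A_t^{-1}\succeq A_t^{-1}X_t^\top X_tA_t^{-1}$. Hence

$$b_t^\top A_t^{-1}b_t-b_{t-1}^\top A_{t-1}^{-1}b_{t-1}\le2\langle m_t,y_t\rangle-\|m_t\|^2+y_t^\top X_tA_t^{-1}X_t^\top y_t .$$

The last term is at most $9\tau^2\operatorname{tr}(I-D)\le9\tau^2\ln(\det A_t/\det A_{t-1})$. Sum over $t$, and use $b_{n-1}^\top A_{n-1}^{-1}b_{n-1}\ge2\langle b_{n-1},\varphi\rangle-\varphi^\top A_{n-1}\varphi$. This yields

$$\sum_t\|m_t-y_t\|^2\le\sum_t\|X_t\varphi-y_t\|^2+\rho\|\varphi\|^2+9\tau^2\ln\det(A_{n-1}/\rho).$$

Substitute $y_t=\theta_t-\tau h_t$, expand both squares, and drop $\sum_t\|m_t-\theta_t\|^2$ from the left side. ∎

**Lemma 3.** *For every finitely supported $v:\mathbb Z\to\mathbb R^d$,*

$$\sum_{t\in\mathcal B}\langle h_t,w_t-v_t\rangle\le\frac{2n}\kappa\|v\|_\circ^2+4L\kappa .$$

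*Proof.* Fix a coordinate and omit its index. Let $\eta=\kappa/n$ and $\Psi(F)=\frac12\|F\|_{2L}^2$, with the norm taken on the unit circle.

If $F_t\neq0$, the function $x\mapsto\Psi(F_t+xz^t)$ has derivative $-w_t/\eta$ at zero. Writing $G=F_t+xz^t$, its second derivative is at most

$$(2L-1)\|G\|_{2L}^{2-2L}\oint|G|^{2L-2}\le2L-1 .$$

Thus $\Psi(F_{t+1})\le\Psi(F_t)-h_tw_t/\eta+Lh_t^2$, and this also holds when $F_t=0$. Summing gives

$$\sum_th_tw_t\le-\tfrac\eta2\|F_n\|_{2L}^2+\eta L\sum_th_t^2.$$

The polynomial $F_n^L$ has at most $Ln$ coefficients. By Cauchy–Schwarz, $\|F_n\|_\infty\le(Ln)^{1/(2L)}\|F_n\|_{2L}\le2\|F_n\|_{2L}$. Parseval's identity then gives $-\sum_th_tv_t\le2\|F_n\|_{2L}\oint|v(z)|$.

The regret in this coordinate is therefore at most $\frac2\eta(\oint|v(z)|)^2+\eta L\sum_th_t^2$. Sum over coordinates, using $\|h_t\|\le2$ and Minkowski's inequality $\sum_i(\oint|v_i(z)|)^2\le\|v\|_\circ^2$. ∎

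## C. Proofs

### C.1. Proof of Theorem 1

We construct a filter, bound the regret on one block, and then cover $I$ by blocks.

**Step 1. A causal filter for every comparator.** Let $M\in\mathbb R^{2nd\times n}$ have blocks $M_{ij}=u_{i+j}/\sqrt n$, for $-n\le i<n$ and $0\le j<n$. Put

$$S=S_\tau(M),\qquad A=I+M^\top M/\tau^2,\qquad\Lambda=\ln\det A .$$

**Lemma 4.** *Suppose $\Lambda\le n$. There are a real filter $a=(a_0,\dots,a_{n-1})$ with $a_0=1$, and a finitely supported sequence $r$ with $r_t=(a*u)_t$ for $0\le t<n$, such that*

$$\max_{|z|=1}|a(z)|^2\le e,\qquad\sum_{l\ge1}a_l^2\le\frac{2\Lambda}n,\qquad\|r\|_2^2\le e^2\tau S,\qquad\|r\|_\circ\le\frac{eS}{\sqrt n}.$$

*Proof.* Inverting the Cholesky factorization gives $A^{-1}=UU^\top$, where $U$ is upper triangular with positive diagonal entries $\delta_j$. Since $A\succeq I$, we have $\|U\|_{\rm op}\le1$ and $\delta_j\le1$. Also $\prod_j\delta_j^2=e^{-\Lambda}$. The AM–GM inequality gives

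$$Z:=\sum_j\delta_j^2\ge ne^{-\Lambda/n}\ge n/e.$$

Define

$$a_l=\frac1Z\sum_{j=l}^{n-1}\delta_jU_{j-l,j}.$$

Then $a_0=1$ and $a(z)=Z^{-1}\sum_j\delta_jz^j\sum_kU_{kj}z^{-k}$. For $|z|=1$, Cauchy–Schwarz gives

$$|a(z)|^2\le Z^{-1}\big\|U^\top(z^{-k})_{k}\big\|^2\le n/Z\le e^{\Lambda/n}.$$

This proves the first bound. Averaging over the circle gives $\sum_{l\ge1}a_l^2\le e^{\Lambda/n}-1\le2\Lambda/n$, which is the second.

Let $Y=MU\operatorname{diag}(\delta)$, and define $r_t=\frac{\sqrt n}Z\sum_{i+j=t}Y_{ij}$ for all $t\in\mathbb Z$. If $0\le t<n$, every row index $t-j$ lies in $[-n,n)$. Hence

$$r_t=\frac1Z\sum_j\delta_j\sum_{k\le j}U_{kj}u_{t-j+k}=(a*u)_t .$$

Since $(MU)(MU)^\top=MA^{-1}M^\top$, the singular values of $MU$ are

$$\frac{\sigma_i(M)}{\sqrt{1+\sigma_i(M)^2/\tau^2}}\le\min\{\sigma_i(M),\tau\}.$$

Therefore $\|Y\|_*\le S$ and $\|Y\|_F^2\le\tau S$. Each antidiagonal of $Y$ has at most $n$ blocks, so $\|r\|_2^2\le(n/Z)^2\|Y\|_F^2\le e^2\tau S$.

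Finally, the antidiagonal sums of a rank-one matrix form the convolution of its two factors. Applying (8) to each term of the singular value decomposition of $Y$ gives $\|r\|_\circ\le\frac{\sqrt n}Z\|Y\|_*\le eS/\sqrt n$. ∎

**Step 2. Regret on one block.** Call a dyadic block $[b,b+n)$ *interior* if $[b-2n,b+2n)\subseteq I$. All intervals here are sets of integers.

**Lemma 5.** *Let $\mathcal B=[b,b+n)$ be interior, and let $\tau\ge4$ be a power of two. With $E=\sum_{t=b-n}^{b+n-1}\|\theta_t-u_t\|^2$,*

$$\sum_{t\in\mathcal B}\langle g_t,\theta_t-u_t\rangle\le\frac{21E}\tau+4L\tau+112L^2\,\mathcal H_\tau(u;I).$$

*Proof.* Shift time so that $b=0$. The matrix $M$ stacks $H_{-n,n}(u)$ and $H_{0,n}(u)$, so $S\le2\mathcal H_\tau(u;I)$ by Lemma 1.

Each singular value $\sigma$ of $M$ satisfies $1+\sigma^2\le1+2n\le T$. Thus $\ln(1+\sigma^2/\tau^2)\le L\min\{\sigma/\tau,1\}$, and summing gives

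$$\tau\Lambda\le LS.\tag{9}$$

The left side of the lemma is at most $2n$. We may therefore assume $\tau\le n$ and $LS\le n$. Then $\Lambda\le n$, so Lemma 4 applies. Let $\kappa\ge1$ be the least power of two with $\kappa\ge LS$. Then $\kappa\le\min\{n,1+2LS\}$. We analyze the base learner $(\mathcal B,\tau,\kappa)$. All sums over $t$ below range over $\mathcal B$.

*Aggregation.* The choice of $\theta_t$ keeps $\sum_jp_j$ constant, and all weights stay positive. Hence every weight is at most $T^3$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

$$\sum_t\langle g_t,\theta_t-x_t\rangle\le3L\tau+\frac1\tau\sum_t\|x_t-\theta_t\|^2 .$$

Convexity of $x\mapsto\langle g_t,x\rangle+\frac1\tau\|x-\theta_t\|^2$ gives

$$\langle g_t,x_t-u_t\rangle+\tfrac1\tau\|x_t-\theta_t\|^2\le\tfrac1\tau\|u_t-\theta_t\|^2+\langle h'_t,x_t-u_t\rangle .$$

The projection satisfies $\langle\nu_t,x_t-u_t\rangle\ge0$, and (6) ensures $\langle h_t,\nu_t\rangle\ge0$. Hence

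$$\langle h'_t,x_t-u_t\rangle\le\langle h_t,x_t-u_t\rangle\le\langle h_t,m_t+w_t-u_t\rangle .$$

*Decomposition.* Take $a$ and $r$ from Lemma 4. Let $\varphi_l=-a_l$ for $1\le l<n$, and $\varphi_l=0$ otherwise. Let $\epsilon_t=\theta_t-u_t$ on $[-n,n)$, and $\epsilon_t=0$ elsewhere, so that $\|\epsilon\|_2^2=E$. Put $v=r-\varphi*\epsilon$. For $t\in\mathcal B$,

$$\theta_t-X_t\varphi=r_t+(a*\epsilon)_t,\qquad u_t-X_t\varphi=v_t .$$

The preceding inequalities combine to give

$$\sum_t\langle g_t,\theta_t-u_t\rangle\le3L\tau+\frac E\tau+\underbrace{\sum_t\langle h_t,m_t-X_t\varphi\rangle}_{\text{term (a)}}+\underbrace{\sum_t\langle h_t,w_t-v_t\rangle}_{\text{term (b)}}.\tag{10}$$

*Term (a).* Lemma 4 and (9) give

$$\sum_t\|X_t\varphi-\theta_t\|^2\le2e^2\tau S+2eE\le15\tau S+6E,\qquad\rho\|\varphi\|^2\le2\tau LS .$$

Stack the $X_t$ into a matrix $X$, and split $X=X^u+X^\epsilon$ according to $\theta=u+\epsilon$. The matrix $X^u$ is $\sqrt nH_{-n,n}(u)$ with its columns reversed. Hence $\ln\det(I+X^{u\top}X^u/\rho)\le\Lambda$. Also $\|X^\epsilon\|_F^2\le nE$.

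We have $X^\top X\preceq2X^{u\top}X^u+2X^{\epsilon\top}X^\epsilon$. For $P,Q\succeq0$ we also have $\ln\det(I+2P+Q)\le2\ln\det(I+P)+\operatorname{tr}Q$. Therefore

$$\ln\det(A_{n-1}/\rho)\le2\Lambda+2E/\tau^2 .$$

Lemma 2 and (9) now bound term (a) by $18LS+12E/\tau$.

*Term (b).* Lemma 4 and (8) give $\|v\|_\circ\le eS/\sqrt n+\sqrt{2\Lambda E/n}$. Thus $n\|v\|_\circ^2\le15S^2+4\Lambda E$. Since $\kappa\ge LS\ge\tau\Lambda$, Lemma 3 bounds term (b) by

$$\frac{30S^2+8\Lambda E}\kappa+4L\kappa\le30S+\frac{8E}\tau+4L+8L^2S .$$

The right side of (10) is therefore at most $21E/\tau+4L\tau+56L^2S$. ∎

**Step 3. Covering the interval.** The maximal interior blocks are disjoint and cover all but at most three rounds of $I$.

If $[b,b+n)$ is maximal, its dyadic parent is not interior. Hence $[b-5n,b+4n)\not\subseteq I$, while $[b-2n,b+2n)\subseteq I$. For each $n$, this leaves at most three values of $b$ near the left end of $I$ and two near the right end. So there are at most $5L$ maximal blocks.

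For a maximal block, each $t\in[b-n,b+n)$ has distance strictly between $n$ and $6n$ from $\mathbb Z\setminus I$. A fixed $t$ therefore allows at most three values of $n$, with at most two blocks for each. So $t$ appears in at most six of the sums $E$.

Summing Lemma 5 gives, for every power of two $\tau'\ge4$,

$$\sum_{t\in I}\langle g_t,\theta_t-u_t\rangle\le\frac{126}{\tau'}\sum_{t\in I}\|\theta_t-u_t\|^2+6+20L^2\tau'+560L^3\mathcal H_{\tau'}(u;I).$$

Given a real $\tau\ge1$, choose $\tau'\in[252\tau,504\tau)$ and use $\mathcal H_{\tau'}\le504\,\mathcal H_\tau$. ∎

### C.2. Proof of Theorem 2

If $\tau=1/\lambda$, the quadratic term in Theorem 1 cancels against the one in Assumption 1. For any $\tau$, that term is at most $2|I|/\tau$, which equals $2\tau$ when $\tau=\sqrt{|I|}$. This proves the first bound. The other two follow by summing over a partition attaining $N_\tau(u)$. ∎

### C.3. Proof of Theorem 3

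**The streaming operator.** A product of $m/2$ consecutive factors $P_t$, or $Q_t$, has exponents in $[-km/2,km/2]$. The matrix $PWQ$ in Algorithm 2 is therefore correct at all exponents in $[-km,km]$, which is what the second call needs. Correctness follows by induction.

Suppose all matrices have at most $D$ rows and columns. With fast Fourier multiplication, a call of size $m$ costs $O(D^3km\log(2km))$ outside its recursive calls. Thus $n$ steps cost $O(D^3kn\log^2(2kn))$ operations and $O(D^2kn)$ storage.

**Computing (5).** Fix a coordinate and put $\psi_t(z)=z^{-t}F_t(z)$. Then $\psi_{t+1}=z^{-1}(\psi_t+h_t)$. Let $(W_t)_{ij}=\psi_t(z)^i\psi_t(1/z)^j$ for $0\le i,j\le L$. By the binomial theorem, (7) holds with the lower triangular matrix

$$(P_t)_{ij}=z^{-i}\tbinom ijh_t^{i-j}\quad(j\le i),\qquad\text{and}\qquad Q_t(z)=P_t(1/z)^\top .$$

The two integrals in (5) are the constant terms of entries $(L,L)$ and $(L,L-1)$. The cost over all coordinates is $O(dnL^6)$.

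**Online products.** Let $V(z)=\sum_{t\ge0}V_tz^t$ and $\Gamma_t=\Gamma_0Q_0\cdots Q_{t-1}$. Here $\Gamma_0$ is a given polynomial matrix, and each $Q_t$ is a polynomial matrix of degree at most one. Put $R_t=z^{-t}(\sum_{s<t}V_sz^s)\Gamma_t$. Then

$$\begin{pmatrix}R_{t+1}\\ \Gamma_{t+1}\end{pmatrix}=\begin{pmatrix}z^{-1}I&z^{-1}V_t\\0&I\end{pmatrix}\begin{pmatrix}R_t\\ \Gamma_t\end{pmatrix}Q_t,\qquad[z^t](V\Gamma_t)=[z^0]R_t+V_t\,[z^0]\Gamma_t,\tag{11}$$

where $[z^t]$ extracts a coefficient. So Algorithm 2 provides the affine map $V_t\mapsto[z^t](V\Gamma_t)$ before $V_t$ and $Q_t$ are revealed.

**Computing (4).** Extend $\theta_t$ and $y_t$ by zero for $t\ge n$. For $t,s\ge0$, define blocks $\Omega_{ts}=\mathbb 1\{t=s\}I+X_tX_s^\top/\rho$. Set $\Omega_{ts}=0$ if an index is negative. Direct subtraction gives $\Omega_{ts}-\Omega_{t-1,s-1}=G_tJG_s^\top$, where

$$G_0=[\tfrac12\Omega_{00},I,0,0],\qquad G_t=[\Omega_{t0},0,\theta_{t-1},\theta_{t-1-n}]\ \ (t\ge1),\qquad J=\begin{pmatrix}0&I\\I&0\end{pmatrix}\oplus\frac1\rho\oplus\frac{-1}\rho .$$

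The term $X_tX_0^\top$ in $\Omega_{t0}$ is a convolution. It is output number $t+n$ of (11) with $V_s=\theta_{s-n}$, $\Gamma_0=\sum_{l=1}^n\theta_{-l}^\top z^l$ and $Q_s=I$. Since $\Gamma_0(0)=0$, it is available before round $t$, and so is $G_t$.

Apply block Gaussian elimination to $(\Omega,y)$. Write $\Omega^{(0)}(z,z')=\sum_{t,s}\Omega_{ts}z^tz'^s$ and $y^{(0)}(z)=\sum_ty_tz^t$. With pivot $\Sigma_t=\Omega^{(t)}(0,0)$, one elimination step is

$$zz'\,\Omega^{(t+1)}(z,z')=\Omega^{(t)}(z,z')-\Omega^{(t)}(z,0)\Sigma_t^{-1}\Omega^{(t)}(0,z'),$$

$$z\,y^{(t+1)}(z)=y^{(t)}(z)-\Omega^{(t)}(z,0)\Sigma_t^{-1}y^{(t)}(0).$$

The Schur complement and Woodbury identities give

$$\Sigma_t=I+X_tA_{t-1}^{-1}X_t^\top,\qquad y_t-y^{(t)}(0)=X_tA_{t-1}^{-1}b_{t-1},\qquad m_t=\Sigma_t^{-1}\big(y_t-y^{(t)}(0)\big).$$

We maintain the identity $(1-zz')\Omega^{(t)}(z,z')=G^{(t)}(z)JG^{(t)}(z')^\top$, starting from $G^{(0)}(z)=\sum_tG_tz^t$. Write $\bar G=G^{(t)}(0)$, so that $\Sigma_t=\bar GJ\bar G^\top$. Put $B=J\bar G^\top\Sigma_t^{-1}$ and $\Xi=B\bar G$.

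Then $\bar G\Xi=\bar G$ and $\Xi J=J\Xi^\top=\Xi J\Xi^\top$. Therefore

$$(I+(z-1)\Xi)\,J\,(I+(z'-1)\Xi)^\top=J-(1-zz')\Xi J .$$

Also, $\Omega^{(t)}(z,0)\Sigma_t^{-1}=G^{(t)}(z)B$. Comparing with the elimination step shows that the identity is preserved by the update

$$[G^{(t+1)},y^{(t+1)}]=z^{-1}[G^{(t)},y^{(t)}]\,Q_t,\qquad Q_t=\begin{pmatrix}I+(z-1)\Xi&-By^{(t)}(0)\\0&1\end{pmatrix}.$$

Thus $[G^{(t)}(0),y^{(t)}(0)]$ is the output of (11) with $V_t=[G_t,y_t]$ and $\Gamma_0=I$.

Every $Q_s$ has last row $(0,1)$, so $y_t$ enters this output only additively in the last column. Evaluating the affine map at $[G_t,0]$ therefore gives $\bar G$ and $y^{(t)}(0)-y_t$. This determines $m_t$ before $y_t$ is known. The cost is $O(d^3nL^2)$.

Each round lies in the blocks of at most $L^3$ base learners. Adding their costs proves the theorem. ∎

### C.4. Proof of Theorem 4

Part (i) follows from Theorem 2 by applying (3) to the discrete Fourier expansion of $u$.

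For part (ii), we use comparators along the first coordinate axis. Consider the real orthonormal basis

$$\psi_j(t)=T^{-1/2}\big(\cos(2\pi jt/T)+\sin(2\pi jt/T)\big),\qquad j\in\mathbb Z_T .$$

It satisfies $\psi_j(t)^2\le2/T$. If $v=\sum_jc_j\psi_j$, then $\alpha_j(v)^2=(c_j^2+c_{-j}^2)/2$.

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^T$. Put $\xi_t=\operatorname{sign}\gamma_t$ and $\zeta_j=\operatorname{sign}\langle\gamma,\psi_j\rangle$. Each of the two families consists of independent uniform signs. Take

$$f_t(\theta)=-\tfrac12\xi_t\langle e_1,\theta\rangle+\tfrac\lambda2\|\theta\|^2 .$$

These losses satisfy Assumption 1, and every learner has nonnegative expected loss.

Let $b_j=\min\{\alpha_j(u),\tau\}$, $c=1/(4\sqrt{\ln T})$ and $v=c\sum_j\zeta_jb_j\psi_j$. Since $b_j=b_{-j}$, we have $\alpha_j(v)\le\alpha_j(u)$. The Gaussian sign identity $\mathbb E[\xi_t\zeta_j]=\frac2\pi\arcsin\psi_j(t)$, together with $x\arcsin x\ge x^2$, gives

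$$\mathbb E\langle\xi,v\rangle\ge\tfrac2\pi c\,\mathcal I(u).$$

Also $\lambda\|v\|_2^2\le c^2\lambda\tau\,\mathcal I(u)\le c^2\mathcal I(u)$.

Since $\sum_jb_j^2\le T$, Hoeffding's inequality gives $\Pr(\max_t|v_t|>1)\le2Te^{-1/(4c^2)}=2T^{-3}$. On that event, replace $v$ by zero. We always have $|\langle\xi,v\rangle|\le c\sqrt T\,\mathcal I(u)$, so the replacement lowers $\mathbb E\langle\xi,v\rangle$ by at most $c\,\mathcal I(u)/16$.

The resulting comparator is admissible. Since $c\le1/4$, the expected regret against it is at least

$$\tfrac12\big(\tfrac2\pi-\tfrac1{16}-c\big)c\,\mathcal I(u)\ge c\,\mathcal I(u)/8 .\qquad∎$$

### C.5. Proof of Theorem 5

**Kernels.** Write $[u_1,\dots,u_T]^\top=\mathbf K^{1/2}Y$ with $\|Y\|_F=\|u\|_{\mathbf K}$. Let $\mathbf K_n$ be the leading $n\times n$ submatrix of $\mathbf K$.

Because $\mathbf K$ is Toeplitz, any $n$ consecutive rows of $\mathbf K^{1/2}$ have Gram matrix $\mathbf K_n$. By polar decomposition, they equal $\mathbf K_n^{1/2}$ times a contraction. Each block row of $H_{b,n}(u)$ is a window of $u$ scaled by $1/\sqrt n$. Hence $H_{b,n}(u)=B\mathbf K_n^{1/2}$ for some $B$ with $\|B\|_F\le\|u\|_{\mathbf K}$.

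Split the eigenvalues $\chi_i$ of $\mathbf K_n$ at $\tau^2$. Lemma 1 and the inequality $\|BD\|_*\le\|B\|_F\|D\|_F$ give

$$S_\tau(H_{b,n}(u))\le\tau\,\#\{i:\chi_i>\tau^2\}+\|u\|_{\mathbf K}\Big(\sum_{\chi_i\le\tau^2}\chi_i\Big)^{1/2}\le\tau\Big(\|u\|_{\mathbf K}^2+\sum_i\min\{1,\chi_i/\tau^2\}\Big).$$

By eigenvalue interlacing and $\min\{1,x\}\le2\ln(1+x)$, the last sum is at most $2\ln\det(I+\mathbf K/\tau^2)$. Theorem 2 proves (i).

**Difference operators.** Put $s=k+1$, $D_t=\sum_lq_lu_{t+l}$ and $V=\sum_t\|D_t\|$. Let $V_I$ be the part of this sum with $[t,t+s]\subseteq I$.

Consider a matrix $H=H_{b,n}(u)$ appearing in (2). If $n\le s$, then $S_\tau(H)\le\tau s$. Otherwise, for $|\zeta|=1$, let $U_\zeta$ be the unitary matrix with $U_\zeta e_j=e_{j+1}$ for $j<n-1$ and $U_\zeta e_{n-1}=\zeta e_0$. Its eigenvalues are the $n$-th roots of $\zeta$.

The first $n-s$ columns of $Hq(U_\zeta)$ have blocks $D_{b+i+j}/\sqrt n$. Summing over antidiagonals shows that these columns form a matrix of operator norm at most $V_I/\sqrt n$. The remaining columns have rank at most $s$.

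For almost every $\zeta$, the normal matrix $q(U_\zeta)$ is invertible. Multiplying by its inverse and using Lemma 1 gives

$$S_\tau(H)\le\tau s+\sum_{z^n=\zeta}\min\Big\{\tau,\frac{V_I}{\sqrt n\,|q(z)|}\Big\}.$$

Average over $\zeta$ and use $n\le|I|$ to obtain

$$\mathcal H_\tau(u;I)\le\tau s+\oint\min\big\{\tau|I|,\ \sqrt{|I|}\,V_I/|q(z)|\big\}.$$

For an integer $m\in[T]$, partition $[T]$ into at most $2T/m$ intervals of length at most $m$. With $\delta^s=\sqrt m\,V/(\tau T)$, summing gives

$$N_\tau(u)\le\tau T\Big(\frac{4s}m+\oint\min\{1,\delta^s/|q|\}\Big).$$

Let $z_1,\dots,z_s$ be the roots of $q$. The AM–GM inequality gives

$$\min\{1,\delta^s/|q(z)|\}\le\min\{1,\delta/|q(z)|^{1/s}\}\le\sum_j\min\Big\{1,\frac\delta{s|z-z_j|}\Big\}.$$

A disc of radius $y$ contains at most a fraction $y$ of the unit circle. The integral is therefore at most

$$s\int_0^1\min\{1,\delta/(sy)\}\,dy=O\big(L(\delta+1/T)\big).$$

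Put $\varepsilon=V/T$ and $x=(\varepsilon/\tau)^{2/(2s+1)}$. If $x<1$, choose $m=\min\{T,\lceil s/x\rceil\}$, with $m=T$ when $x=0$. Then $s/m\le x+s/T$ and $\delta\le(2s)^{1/(2s)}x\le2x$. If $x\ge1$, the partition into single rounds gives $N_\tau(u)\le2\tau T$. In both cases,

$$N_\tau(u)\le\widetilde O\big(\tau(s+Tx)\big)=\widetilde O\Big(\tau\big(k+1+T^{\frac1{2k+3}}(P_T^q/\tau)^{\frac2{2k+3}}\big)\Big).\tag{12}$$

For $\lambda>0$, apply Theorem 2 with $\tau=1/\lambda$.

For the remaining bound, the case $\varepsilon>1$ is trivial. Otherwise take $\tau=\min\{\sqrt{T/s},\varepsilon^{-1/(2s)}\}\ge1$. Theorem 2 and (12) give $\widetilde O(\sqrt{sT}+T\varepsilon^{1/(2s)})$, which is the stated bound. ∎

### C.6. Proof of Theorem 6

We have $\|g_t\|\le\frac12+\frac{1+\beta}{4\beta}\le1$. The decision $\theta_t$ is determined by the past. Convexity and unbiasedness therefore give

$$\mathbb E\langle g_t,\theta_t-\mathring u_t\rangle\ge\tfrac12\mathbb E\big[f_t(\theta_t)-f_t(\mathring u_t)\big]+\tfrac1{4\beta}\mathbb E\|\theta_t-\mathring u_t\|^2 .$$

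Sum Theorem 1 with $\tau=4\beta$ over an optimal partition and take expectations. Since $N_{4\beta}\le4N_\beta$, the first claim follows.

For label shift, the first claim and $N_\beta\le\beta N_1$ give $\mathbb E\sum_t\|\theta_t-\mu_t\|^2\le\widetilde O(\beta^2N_1(\mu))$. For every classifier $\phi$, the definition of $\phi_t$ gives

$$R_t(\phi_t)-R_t(\phi)\le\langle\mu_t-\theta_t,r(\phi_t)-r(\phi)\rangle\le\sqrt K\,\|\mu_t-\theta_t\|.$$

Summing over $t$ and applying Cauchy–Schwarz and Jensen's inequality proves the second claim. ∎
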